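# Validity of the Primal Augmented Lagrangian Method with Divergent Penalty Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal augmented Lagrangian method takes one full Newton step on the augmented Lagrangian for each value of its parameters. With bounded parameters, its feasible limits are stationary. We ask which penalty sequences $\rho_k\to\infty$ preserve this property when the multiplier estimates are bounded and the constraint gradients are independent. None does so for all problems. There is a single $C^\infty$ problem, with three variables and one constraint, on which every such parameter sequence has a run, started at a suitable index and point, that converges to a feasible nonstationary point. All the Hessians along the run are positive definite. Failure can also occur from an open set of starting points with polynomial data. One example covers all divergent sequences with $\rho_{k+1}/\rho_k\to1$, however slowly they grow. Quadratic examples cover geometric growth with zero multiplier estimates, and there every step also passes an Armijo test. Curvature yields an exact criterion. Suppose that there is one constraint, with definite curvature at a regular feasible nonstationary point, and that the ratios $\rho_{k+1}/\rho_k$ are bounded above and away from zero. Then that point is the limit of a run if and only if $\sum_k\rho_k^{-1/3}<\infty$.

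*Key words:* augmented Lagrangian methods; penalty methods; parameter target sets; Newton's method; false convergence

*MSC subject classification:* Primary: 90C30; secondary: 65K05

## 1. Introduction.

We study the problem

$$\min f(x)\quad\text{over }x\in\mathbb R^n\text{ with }c(x)=0,\tag{1}$$

where $f$ and $c:\mathbb R^n\to\mathbb R^m$ are $C^2$ and $m<n$. Write $A(x)$ for the Jacobian of $c$. A point is *regular* if $A(x)$ has rank $m$. A feasible point is *stationary* if $\nabla f(x)$ lies in the range of $A(x)^T$.

A *schedule* is a sequence $(\lambda_k,\rho_k)\in\mathbb R^m\times(0,\infty)$ with $\{\lambda_k\}$ bounded. It is *divergent* if $\rho_k\to\infty$. A schedule defines the augmented Lagrangians

$$L_k(x):=f(x)+\lambda_k\cdot c(x)+\tfrac12\rho_k|c(x)|^2$$

and the following method of Levy [9, §3.5], whose penalty parameter $\eta_k$ is our $\rho_k/2$.

**The primal augmented Lagrangian method.** At the iterate $x_k$, let $d_k$ solve

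$$\min\ \nabla L_k(x_k)\cdot d+\tfrac12\,d\cdot\nabla^2L_k(x_k)d\quad\text{over }d\in\mathbb R^n,\tag{2}$$

and put $x_{k+1}:=x_k+d_k$.

A *run* is a sequence $\{x_k\}_{k\ge K}$ generated in this way from some index $K$ on. Solvability of (2) requires $\nabla^2L_k(x_k)\succeq0$. We call a run *definite* if all these Hessians are positive definite, in which case it is determined by $x_K$. A *false limit* is a regular, feasible, nonstationary limit of a run. A schedule is *valid* for (1) if it has no false limit. This is the validity of [9], applied to one parameter sequence at a time and restricted to regular feasible points.

Levy identifies $\{\infty\}$ as the usual parameter target set of an inexact penalty method. However, his validity result for (2), [9, Lemma 3.2], assumes that the Hessians of the penalty terms are bounded, and his convergence result [9, Corollary 4.1] assumes bounded penalties. Both exclude that target. This suggests our question: *which ways of approaching the target $\{\infty\}$ are valid?*

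One might expect sufficiently slow growth to be safe. We show in §2 that no divergent schedule is valid for all smooth problems, and that one problem defeats them all. In §3 we obtain false convergence from open sets of starting points for polynomial problems, both for slow schedules and for geometric schedules with $\lambda_k=0$. In the geometric case the steps satisfy the Armijo test

$$L_k(x_{k+1})\le L_k(x_k)+\alpha\nabla L_k(x_k)\cdot d_k\tag{3}$$

for small $\alpha>0$, so backtracking would not alter them. In §4 we show that slow growth does help at curved points. For one constraint with definite curvature, and with $\log(\rho_{k+1}/\rho_k)$ bounded, the exact condition for excluding a false limit is $\sum\rho_k^{-1/3}=\infty$. With several constraints we prove the same criterion for runs of finite length, under a corresponding curvature condition.

Earlier work falls into three groups. First, if each $L_k$ is minimized to a gradient tolerance tending to zero, then regular limit points are stationary; see Nocedal and Wright [11, Chapter 17], and Goyens and Grapiglia [6] for recent complexity bounds. Second, methods with one step per parameter update go back at least to Tapia [12]. The poor quality of the first primal Newton step after a parameter change is well known; see Gould [5] for penalties and Wright [14] for barriers. These analyses concern a neighborhood of a solution. Conditions of slow parameter variation appear in the study of steepest descent trajectories by Attouch and Cominetti [1].

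Third, several kinds of false convergence are known. Byrd et al. [3], Mascarenhas [10], and Jarre and Toint [7] treat line search Newton methods for a fixed function. The limits of Wächter and Biegler [13] are infeasible. The penalty counterexamples of Leyffer [8] and of Birgin and Martínez [2] involve complementarity constraints. Our false limits arise from exact, full Newton steps at feasible points with independent constraint gradients. We know of no earlier result that rules out every divergent schedule, or that characterizes the schedules admitting a given false limit.

## 2. Validity for all problems.

The mechanism can be seen on the problem of minimizing $z$ subject to $z^2/2-w=0$. Take $\lambda_k=0$ and $\rho_k=8^k/2$. At $(z_k,w_k)=(2^{1-k},0)$, the multiplier estimate $\rho_kc(x_k)$ equals $2^k$. It enters the Hessian and limits the next step to $(-2^{-k},0)$. These points therefore form a run converging to the nonstationary origin. Each step creates the constraint violation that shortens the following step.

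Throughout, we write $c_k:=c(x_k)$ and $y_k:=\lambda_k+\rho_kc_k$. For $\nu\in\mathbb R^m$, the notation $\nu\cdot\nabla^2c$ means $\sum_i\nu_i\nabla^2c_i$.

### 2.1. Problems in graph form.

Our examples have the form

$$x=(v,w),\qquad f(x)=\varphi(v),\qquad c(x)=q(v)-w,\tag{4}$$

with $w\in\mathbb R^m$. Every point is regular, $(v,c)$ is a global coordinate system, and a feasible point is stationary exactly when $\nabla\varphi(v)=0$. Define the Taylor remainder

$$R(v,v_+):=q(v_+)-q(v)-\nabla q(v)(v_+-v).$$

**Lemma 2.1.** *For problem (4), suppose that $W_k:=\nabla^2\varphi(v_k)+y_k\cdot\nabla^2q(v_k)$ is positive definite. Then so is $\nabla^2L_k(x_k)$, and*

$$v_{k+1}=v_k-W_k^{-1}\nabla\varphi(v_k),\qquad c_{k+1}=R(v_k,v_{k+1})-\lambda_k/\rho_k.\tag{5}$$

**Proof.** For a step $(\Delta v,\Delta w)$, put $r:=c_k+\nabla q(v_k)\Delta v-\Delta w$. Up to a constant, the objective in (2) is

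$$\nabla\varphi(v_k)\cdot\Delta v+\tfrac12\Delta v\cdot W_k\Delta v+\lambda_k\cdot r+\tfrac12\rho_k|r|^2 .$$

This is strongly convex in the independent variables $(\Delta v,r)$. Minimizing it and using $c_{k+1}=r+R(v_k,v_{k+1})$ gives (5). ∎

In particular, if the schedule is divergent and $v_k$ converges along such a run, then $c_k\to0$ and $x_k$ converges to a feasible point.

### 2.2. One problem for every divergent schedule.

**Theorem 2.1 (Characterization of Valid Schedules).** *A schedule is valid for every $C^\infty$ problem (1) if and only if it is not divergent. Moreover, there is one $C^\infty$ problem with $n=3$ and $m=1$, regular at every point, on which every divergent schedule has a definite run converging to a false limit.*

**Proof.** Suppose that $\rho_k$ has a bounded subsequence and that a run converges to a feasible $\bar x$. Along that subsequence,

$$\nabla f(x_k)+A(x_k)^Ty_k=-\nabla^2L_k(x_k)d_k\to0,$$

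and $y_k$ is bounded. Hence $\bar x$ is stationary. This is essentially the argument of [9].

*The problem.* Take a $C^\infty$ function $\beta\ge0$, supported in $(4/5,3)$ and equal to $1$ near $[1,2]$. For $j\ge1$ put $\epsilon_j:=2^{-j^2}$ and $t_j:=4^j|u|$. In (4), let $v=(u,z)$ and

$$\varphi:=z+\sum_{j\ge1}\epsilon_j\beta(t_j)\frac{(4t_j-3)^{5/4}}5,\qquad
q:=\sum_{j\ge1}\epsilon_j\beta(t_j)\Big(t_j+\frac{z^2}{2(t_j+1)}\Big).$$

Terms with different $j$ have disjoint supports. Their derivatives of order $p$ are $O(\epsilon_j4^{jp})$, locally uniformly in $z$, so both sums are $C^\infty$. We have $q\ge0$, and the origin is feasible and nonstationary. Say that a point is at *level $j$* if $t_j\in[1,2]$.

*One step.* Consider an iterate at level $j$ with

$$|z|\le\epsilon_j/10,\qquad y\ge120/(\epsilon_j\epsilon_{j+1}).\tag{6}$$

Use the linear coordinate $t=\pm4^ju$, with the sign that makes $t$ positive at this iterate. In the coordinates $(t,z)$,

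$$W=\begin{pmatrix}\epsilon_j(4t-3)^{-3/4}&0\\0&0\end{pmatrix}+\frac{y\epsilon_j}{t+1}\,\nu\nu^T,\qquad \nu:=\Big(-\frac z{t+1},\,1\Big)^T.$$

This matrix is positive definite, and (5) gives

$$t_+=3-3t-\frac{z(4t-3)^{3/4}}{\epsilon_j(t+1)},\qquad
z_+=z\,\frac{t_++1}{t+1}-\frac{t+1}{\epsilon_jy}.\tag{7}$$

By (6), the last term in the formula for $t_+$ has modulus less than $1/5$. Note that $t_+$ does not depend on $y$.

The new point is at level $j$ if $-t_+\in[1,2]$, and at level $j+1$ if $-t_+\in[1/4,1/2]$. In either case $|t_++1|\le1$, so

$$|z_+|\le|z|/2+\epsilon_{j+1}/40\le\epsilon_j/10.\tag{8}$$

The linearization of $q$ at the old point, evaluated at the new point, is

$$\epsilon_j\Big(t_++\frac{zz_+}{t+1}-\frac{z^2(t_++1)}{2(t+1)^2}\Big)\le\epsilon_j\Big(-\frac14+\frac1{200}+\frac1{800}\Big).$$

Since $q\ge0$, it follows in either case that

$$R(v,v_+)\ge\epsilon_j/5.\tag{9}$$

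*The itinerary.* Given a divergent schedule, put $\Lambda:=\sup_k|\lambda_k|$. Choose indices $K_j$ with $K_{j+1}-K_j\ge2j+2$ such that

$$\frac\Lambda{\rho_k}\le\frac{\epsilon_j}{30},\qquad \frac{\rho_k\epsilon_j}6-\Lambda\ge\frac{120}{\epsilon_j\epsilon_{j+1}}\qquad\text{for all }k\ge K_j.$$

Put $j(k):=j$ for $K_j\le k<K_{j+1}$. Start at index $K_1$ with $z=0$, $c=\epsilon_1$, and $u\in[1/4,1/2]$. We claim that, as long as each $x_k$ is at level $j(k)$,

$$|z_k|\le\epsilon_{j(k)}/10,\qquad c_k\ge\epsilon_{j(k)}/6.\tag{10}$$

Indeed, (10) implies (6). The bound on $c_{k+1}$ then follows from (5) and (9). While the level stays fixed, the bound on $z_{k+1}$ follows from (8). At a change of level, iterating (8) gives

$$|z_{K_{j+1}}|\le2^{-(2j+2)}\epsilon_j/10+\epsilon_{j+1}/20=\epsilon_{j+1}/10.$$

It remains to realize the itinerary, which we do by the standard covering argument of interval dynamics. Suppose that $S_k$ is a compact interval of starting values of $u$ on which the iterates through $x_k$ have the prescribed levels, and on which $t_{j(k)}(u_k)$ takes every value in $[1,2]$. The interval $S_{K_1}:=[1/4,1/2]$ has these properties.

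By (7), $-t_+$ is continuous on $S_k$. It is less than $1/5$ where $t=1$, and greater than $14/5$ where $t=2$. It therefore maps a compact subinterval $S_{k+1}$ onto $[1,2]$ or onto $[1/4,1/2]$, whichever the itinerary requires. This continues the induction.

A starting value in $\bigcap_kS_k$ gives a definite run with $u_k\to0$ and $z_k\to0$. By Lemma 2.1, the run converges to the origin. ∎

**Remark.** No monotonicity or regularity of $\rho_k$ is needed. The run oscillates at one level until the penalty is large enough for it to enter the next.

## 3. False convergence from open sets.

The preceding construction uses flat functions and a carefully selected starting point. We now dispense with both for two classes of schedules. In each example $\varphi$ is a strongly convex quadratic. The problem therefore has exactly one stationary point, which is its global minimizer and satisfies the second-order sufficient condition.

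### 3.1. Example: slow schedules.

In (4), take $v=(u,z)$, $B:=2000$, and

$$\begin{aligned}\varphi&:=u^2+z+\tfrac12z^2,\\ q&:=-Buz^3+\frac{1-3B}3u^3z^2+\frac{5-3B}5u^5z+\frac{2-B}7u^7.\end{aligned}\tag{11}$$

**Theorem 3.1 (Stable Failure for Slow Schedules).** *There is a $\delta>0$ with the following property. Consider any divergent schedule with $\limsup_k|\log(\rho_{k+1}/\rho_k)|<\delta$. For every large $K$, there is a nonempty open set of points $x_K$ from which the method generates a definite run for (11) converging to the origin, which is nonstationary.*

**Proof.** The polynomial $q$ is odd in $u$ and satisfies $q(su,s^2z)=s^7q(u,z)$. We first find an attracting cycle for the homogeneous objective $\varphi_0:=u^2+z$, and then rescale it.

*The cycle.* With $\sigma:=z+u^2$ we have $q_u=-B\sigma^3+u^2\sigma^2+3u^4\sigma-2u^6$. At $v^*:=(1,-1)$,

$$q_u=-2,\quad q_{uu}=-6,\quad q_{uz}=3,\quad q_{uuu}=2,\quad q_{uuz}=16,\quad q_{uzz}=2.$$

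We also need the following values at $v^*$:

$$a:=q_{zz}=4B+\frac23,\qquad e:=-2q_z=\frac{16B}5-\frac23,\qquad r:=2q-2q_u=\frac{96B+340}{105}.$$

Let $v_+=(u_+,z_+):=v-(\nabla^2\varphi_0+y\nabla^2q(v))^{-1}\nabla\varphi_0(v)$, and define

$$G(u,z,y):=\big(-u_+,\ z_+,\ -R(v,v_+)/(6r)\big).$$

At $\xi^*:=(1,-1,1/6)$, the matrix being inverted is $\frac16\left(\begin{smallmatrix}6&3\\3&a\end{smallmatrix}\right)\succ0$. The step is $(-2,0)$ and the remainder is $R=-r$. Thus $G(\xi^*)=\xi^*$.

*Stability.* Suppose that $DG(\xi^*)$ sends $(U,V,Y/6)$ to $(U',V',Y'/6)$. Differentiating the Newton equation and the remainder gives

$$\begin{aligned}
-6U'+3V'&=-2U+35V-12Y,\\
-3U'+aV'&=35U+(a+4)V+6Y,\\
eV'+rY'&=12U-6V.
\end{aligned}$$

The eigenvalues $\mu$ of $DG(\xi^*)$ are therefore the roots of

$$\begin{aligned}
&-\det\begin{pmatrix}2-6\mu&3\mu-35&12\\-3\mu-35&a\mu-a-4&-6\\-12&e\mu+6&r\mu\end{pmatrix}\\
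&\quad=(6a-9)r\mu^3-\big((8a+24)r-72e\big)\mu^2\\
&\qquad+\big((2a+1233)r+408e-144a+216\big)\mu+144a+5544.
\end{aligned}$$

For $B=2000$, division by the leading coefficient gives

$$\mu^3-1.329\mu^2+0.376\mu+0.013,$$

with each coefficient correct to within $10^{-3}$. The signs at $-1$, $0$, $3/4$, $1$ are $-,+,-,+$, and all four values exceed $0.01$ in modulus. Hence all three eigenvalues lie in $(-1,1)$.

Choose a norm in which $\|DG(\xi^*)\|<1$. There is then a closed ball $\mathcal B$ about $\xi^*$, on which the matrix above stays positive definite, that $G$ maps into a strictly smaller concentric ball.

*Rescaling.* Put $s_k:=(6r\rho_k)^{-1/12}$ and

$$\xi_k:=\big((-1)^ku_k/s_k,\ z_k/s_k^2,\ (-1)^ks_k^5y_k\big).$$

Homogeneity and (5) give

$$\xi_{k+1}=\big(-\tau_k\tilde u_+,\ \tau_k^2\tilde z_+,\ -\tau_k^7\tilde R/(6r)+O(s_k^5)\big),\qquad\tau_k:=(\rho_{k+1}/\rho_k)^{1/12}.$$

Here $\tilde u_+$, $\tilde z_+$, and $\tilde R$ are computed from $\xi_k$ as in the definition of $G$, with $\varphi_0$ replaced by $\varphi_0+s_k^2z^2/2$. The error term is $\pm s_{k+1}^5(\lambda_{k+1}-\lambda_k\rho_{k+1}/\rho_k)$.

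If $\delta$ is small and $k$ is large, this map is uniformly close to $G$ on $\mathcal B$. It then maps $\mathcal B$ into itself, and $W_k\succ0$. The condition $\xi_K\in\operatorname{int}\mathcal B$ defines a nonempty open set of points $x_K$. From each of them $\xi_k$ stays bounded, so $v_k\to0$, and Lemma 2.1 gives $x_k\to0$. Finally, $\nabla\varphi(0)=(0,1)\ne0$. ∎

**Remark.** The theorem covers $\rho_k=\log\log k$, every positive power of $k$, and geometric schedules with ratio close to $1$. The proof uses only a bound on $|\lambda_k|$, so it also covers multiplier updates that depend on the iterates and are projected onto a fixed bounded set.

### 3.2. Example: geometric schedules.

For $\gamma\in(0,1)$, take $v=(u_1,u_2,z)$, $m=2$, and

$$\begin{aligned}\varphi&:=\tfrac12(u_1^2+u_2^2)-\gamma u_1u_2+z+\tfrac12z^2,\\ q_i&:=\tfrac12(u_i^2+z^2)\qquad(i=1,2).\end{aligned}\tag{12}$$

The stationary point has $v=(0,0,-1)$, and its multiplier is zero.

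**Theorem 3.2 (Stable Failure for Geometric Schedules).** *Let $\lambda_k=0$ and $1<\theta\le\rho_{k+1}/\rho_k\le\Theta$ for all $k$. Choose $\gamma\in(\theta^{-1/4},1)$ and $0<\alpha<(1-\gamma^4)/2$. For every large $K$, there is a nonempty open set of points $x_K$ from which the method generates a definite run for (12) that satisfies (3) at every step and converges to a false limit.*

**Proof.** Let $i\in\{1,2\}$ have the parity of $k$. Write $a_k$ and $Y_k$ for the $i$th components of $u_k$ and $y_k$, and write $b_k$ and $E_k$ for the other components.

If $Y_k,E_k>0$, then $W_k\succ0$. Dropping the index $k$, the first formula in (5) reads

$$(1+Y)a_+-\gamma b_+=Ya,\qquad(1+E)b_+-\gamma a_+=Eb,\qquad\Delta z=-\frac{1+z}{1+Y+E}.$$

The roles of the components are then exchanged. Thus $a_{k+1}=b_+$, $b_{k+1}=a_+$, and

$$Y_{k+1}=\tfrac12\rho_{k+1}\big((b_+-b)^2+\Delta z^2\big),\qquad E_{k+1}=\tfrac12\rho_{k+1}\big((a_+-a)^2+\Delta z^2\big).$$

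Put $\epsilon:=\rho_K^{-1/8}$ and $\kappa:=(1-\gamma^2)^2/(2\gamma^4)$. Consider the conditions

$$\begin{gathered}
0<a_k<1,\qquad\rho_ka_k^4>\rho_K/2,\qquad|z_k|<1/2,\\
0<E_k<\epsilon^3,\qquad\Big|\frac{b_k}{a_k}-\frac1\gamma\Big|<\epsilon^2,\qquad\Big|\frac{Y_k}{\kappa\rho_ka_k^2}-1\Big|<\epsilon.
\end{gathered}\tag{13}$$

At $k=K$, together with $|z_K|<1/4$, they define a nonempty open set. We show that they persist when $\epsilon$ is small. All implied constants below depend only on $\gamma$, $\theta$, and $\Theta$.

Under (13), $1/Y=O(\epsilon^8a^2)$. The Newton equations give

$$a_+=a\big(1+O(1/Y)\big),\qquad b_+=a\big(\gamma+O(\epsilon^3)\big),\qquad0\ne\Delta z=O(1/Y).$$

Thus $a_k$ decreases geometrically, while $\rho_ka_k^4$ increases because $\theta\gamma^4>1$. Furthermore,

$$\frac{b_{k+1}}{a_{k+1}}=\frac1\gamma+O(\epsilon^3),\qquad0<E_{k+1}=O(\rho_k/Y^2)=O(\epsilon^8).$$

Since $b-b_+=a\big(1/\gamma-\gamma+O(\epsilon^2)\big)$, we also have

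$$Y_{k+1}=\kappa\rho_{k+1}a_{k+1}^2\big(1+O(\epsilon^2)\big).$$

The total movement of $z$ up to any index is $O(\epsilon^8\sum a_k^2)=O(\epsilon^8)$. This completes the induction. It also shows that $u_k\to0$ and that $z_k$ converges in $[-1/2,1/2]$. The limit of the run is therefore feasible and nonstationary.

To verify (3), note from (13) that $|c_k|=\kappa a_k^2(1+O(\epsilon))$. Hence

$$|c_{k+1}|^2=\gamma^4|c_k|^2(1+O(\epsilon)),\qquad\frac1{\rho_k|c_k|^2}=O(\epsilon^8).$$

The terms involving $\varphi$ are bounded, and $c_k+A(x_k)d_k=0$. Therefore

$$\frac{L_k(x_{k+1})-L_k(x_k)}{\nabla L_k(x_k)\cdot d_k}
=\frac{O(1)+\frac12\rho_k(|c_{k+1}|^2-|c_k|^2)}{O(1)-\rho_k|c_k|^2}
=\frac{1-\gamma^4}2+O(\epsilon).$$

The denominator is negative, so (3) holds when $K$ is large. ∎

**Remark.** The two constraints take turns freezing $u_1$ and $u_2$, and each of them freezes $z$. The method thus performs alternating minimization in $(u_1,u_2)$ and hardly moves the third variable.

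## 4. Validity at curved points.

In this section the schedule is divergent, and $\bar x$ is a regular, feasible, nonstationary point of (1). Let $P$ be the orthogonal projection onto $T:=\ker A(\bar x)$, so that $g:=P\nabla f(\bar x)\ne0$. The curvature of the constraints is the bilinear map

$$Q:T\times T\to\mathbb R^m,\qquad Q(d,e)_i:=d\cdot\nabla^2c_i(\bar x)e.$$

We call $Q$ *acute* if $Q(d,d)\cdot Q(e,e)>0$ for all nonzero $d,e\in T$. For $m=1$, this means that $Q$ is definite. For $m=n-1$, it means that the feasible curve has nonzero curvature at $\bar x$.

Put $A_k:=A(x_k)$ and $W_k:=\nabla^2f(x_k)+y_k\cdot\nabla^2c(x_k)$. Then $\nabla^2L_k(x_k)=W_k+\rho_kA_k^TA_k$, and the optimality condition for (2) is

$$\nabla f(x_k)+W_kd_k+A_k^T\hat y_k=0,\qquad\hat y_k:=\lambda_k+\rho_k(c_k+A_kd_k).\tag{14}$$

### 4.1. A sufficient condition for validity.

**Theorem 4.1 (Length of a False Run).** *Suppose that a run converges to $\bar x$.*

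- *(a) If $\sum|d_k|<\infty$, then $\sum\rho_k^{-1/3}<\infty$.*
- *(b) If $m=1$, then $Q$ is semidefinite. If in addition $Q$ is definite, then $\sum|d_k|<\infty$.*

**Proof.** All estimates are for large $k$. Let $P_k$ be the orthogonal projection onto $\ker A_k$. Then $g_k:=P_k\nabla f(x_k)\to g$, and (14) gives

$$P_kW_kd_k=-g_k.\tag{15}$$

Since $d_k\to0$ and $\|W_k\|=O(1+|y_k|)$, it follows that $|y_k|\to\infty$. Hence $|y_k|\sim\rho_k|c_k|$, and

$$1=O(\rho_k|c_k||d_k|).\tag{16}$$

Regularity and (14) now give $\hat y_k-\lambda_k=O(\rho_k|c_k||d_k|)$, that is, $c_k+A_kd_k=O(|c_k||d_k|)$. Consequently

$$|A_kd_k|\sim|c_k|,\qquad c_k=O(|d_k|),\qquad c_{k+1}=O(|d_k|^2).\tag{17}$$

Substituting the last estimate into (16) at index $k+1$ yields $1=O(\rho_{k+1}|d_k|^2|d_{k+1}|)$. Thus $\rho_{k+1}^{-1/3}=O(|d_k|+|d_{k+1}|)$, which proves (a).

Now let $m=1$. Solvability of (2) makes $W_k$ positive semidefinite on $\ker A_k$, and

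$$W_k/|y_k|=\operatorname{sign}(y_k)\nabla^2c(\bar x)+o(1).$$

Passing to a subsequence of constant sign shows that $Q$ is semidefinite.

Suppose that $Q$ is definite. Let $M_k$ be the restriction of $P_kW_k$ to $\ker A_k$. Its eigenvalues lie between two positive constant multiples of $|y_k|$. By (17), the component of $d_k$ normal to $\ker A_k$ is $O(|c_k|)$, so (15) gives

$$d_k=-M_k^{-1}g_k+O(|c_k|).$$

Hence $d_k=O(1/|y_k|+|c_k|)$, and there are constants $C_1,C_2>0$ with

$$g\cdot d_k\le-C_1/|y_k|+C_2|c_k|.$$

Put $V_k:=g\cdot x_k+2C_2|c_k|$. Since $c_{k+1}=o(|d_k|)$ by (17),

$$V_{k+1}-V_k\le-\tfrac12\big(C_1/|y_k|+C_2|c_k|\big).$$

The sequence $V_k$ converges, so $\sum(1/|y_k|+|c_k|)<\infty$. This proves (b). ∎

### 4.2. Runs with a prescribed false limit.

We use the Schauder–Tychonoff theorem: a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point (Dunford and Schwartz [4, V.10.5]).

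**Theorem 4.2 (Existence of False Runs).** *Suppose that $Q$ is acute, that $\log(\rho_{k+1}/\rho_k)$ is bounded, and that $\sum\rho_k^{-1/3}<\infty$. Then some definite run converges to $\bar x$, with $|d_k|$ between two positive constant multiples of $\rho_k^{-1/3}$.*

**Proof.** Put $\epsilon_k:=\rho_k^{-1/3}$. Near $\bar x$, use the coordinates $(v,c):=(P(x-\bar x),c(x))$. For $\xi\in\mathbb R^m$ with $\xi\cdot Q\succ0$, define

$$D(\xi):=-(\xi\cdot Q)^{-1}g,\qquad F(\xi):=\tfrac12Q\big(D(\xi),D(\xi)\big).$$

Then $D(\xi)\ne0$, and $F$ is positively homogeneous of degree $-2$.

*One step.* Let $\xi$ range over a compact subset of $\{\xi:\xi\cdot Q\succ0\}$, and take the $k$th step from the point $x$ with coordinates $(v,\epsilon_k^2\xi)$. We claim that, uniformly as $k\to\infty$ and $v\to0$, the Hessian is positive definite and

$$d=\epsilon_k\big(D(\xi)+o(1)\big),\qquad c(x+d)=\epsilon_k^2\big(F(\xi)+o(1)\big).\tag{18}$$

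Here $y=\lambda_k+\xi/\epsilon_k$, so $\epsilon_kW=\xi\cdot\nabla^2c(\bar x)+o(1)$. By compactness, adding a fixed multiple of $A^TA$ makes these matrices positive definite. The same is therefore true of $\epsilon_k\nabla^2L_k=\epsilon_kW+\epsilon_k^{-2}A^TA$.

With $d=\epsilon_k\tilde d$, equation (14) becomes

$$\epsilon_kW\tilde d+A^T\hat y=-\nabla f(x),\qquad A\tilde d-\epsilon_k^2\hat y=-\epsilon_k\xi-\epsilon_k^2\lambda_k.$$

The limiting linear system is nonsingular, and its solution has $\tilde d=D(\xi)$. Thus $\tilde d=D(\xi)+o(1)$ and $\hat y=O(1)$. In particular $c+Ad=O(\epsilon_k^3)$, and Taylor expansion gives (18).

*Size and direction.* Fix a nonzero $e\in T$. Put $a:=Q(e,e)$ and $H:=\{\omega:a\cdot\omega=1\}$. The points $Q(d,d)/(a\cdot Q(d,d))$, for unit $d\in T$, form a compact subset of $H$. By acuteness, each satisfies $\omega\cdot Q\succ0$, which is an open convex condition. Choose a compact convex neighborhood $\Omega$ of this subset in $H$ on which the condition holds. For $m=1$, $\Omega$ is a single point.

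Write $\xi=\exp(\tau)\omega$ with $\omega\in\Omega$, and write the next constraint value as $\epsilon_{k+1}^2\exp(\tau')\omega'$ with $\omega'\in H$. For bounded $\tau$, (18) gives

$$\omega'=\frac{F(\omega)}{a\cdot F(\omega)}+o(1),\qquad\tau'=-2\tau+E_k(v,\tau,\omega),$$

where $E_k$ is continuous and

$$E_k=\log\big(a\cdot F(\omega)\big)+\tfrac23\log(\rho_{k+1}/\rho_k)+o(1).\tag{19}$$

Let $N$ exceed by $1$ a bound for the modulus of the sum of the first two terms in (19). Let $C$ exceed by $1$ the maximum of $|D(\exp(\tau)\omega)|$ over $|\tau|\le N$ and $\omega\in\Omega$. Put $r_k:=C\sum_{j\ge k}\epsilon_j$, so that $r_k\to0$.

Choose $K$ so large that the following holds whenever $k\ge K$, $|v|\le r_k$, $|\tau|\le N$, and $\omega\in\Omega$: the Hessian is positive definite, $x+d$ stays in the coordinate neighborhood, and

$$|d|\le C\epsilon_k,\qquad|E_k|\le N,\qquad\omega'\in\Omega.$$

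*The fixed point.* The set

$$\mathcal S:=\prod_{k\ge K}\big(\{v\in T:|v|\le r_k\}\times[-N,N]\times\Omega\big)$$

is convex, and compact in the product topology. Given $(v_k,\tau_k,\omega_k)_k\in\mathcal S$, compute $d_k$, $E_k$, and $\omega_k'$ from the $k$th triple, and define a new sequence by

$$\tilde v_k:=v_{k+1}-Pd_k,\qquad\tilde\tau_k:=\tfrac12(E_k-\tau_{k+1}),\qquad\tilde\omega_{k+1}:=\omega_k',\qquad\tilde\omega_K:=\omega_K.$$

This is a continuous map of $\mathcal S$ into itself. At a fixed point, $x_k+d_k$ has the same coordinates as $x_{k+1}$, so these points form a definite run. Since $v_k\to0$ and $c_k\to0$, the run converges to $\bar x$. The bounds on $|d_k|$ follow from (18). ∎

Combining the last two theorems gives the criterion.

**Corollary 4.1 (Exact Criterion at Curved Points).** *Consider a divergent schedule with $\log(\rho_{k+1}/\rho_k)$ bounded, and a regular, feasible, nonstationary point $\bar x$ at which $Q$ is acute. Then $\bar x$ is the limit of a run of finite length if and only if*

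$$\sum_k\rho_k^{-1/3}<\infty.$$

*For $m=1$, the words "of finite length" may be omitted.*

For example, minimize any $C^2$ function over the sphere $|x|^2=1$ with $\rho_k=k^p$. If $0<p\le3$, the schedule is valid. If $p>3$, then every nonstationary point of the sphere is a false limit.

**Remarks.** With one constraint, the curvature at $\bar x$ separates three cases. If $Q$ takes both signs, no schedule has $\bar x$ as a false limit. If $Q$ is definite, Corollary 4.1 applies. If $Q$ is singular and semidefinite, slow growth need not help: the false limits in Theorems 2.1 and 3.1 have $Q=0$.

We do not claim that the runs in Theorem 4.2 are stable, or that those in Theorems 2.1 and 3.1 survive a line search. We also do not know whether finite length can be omitted from Corollary 4.1 when $m\ge2$.

Finally, (15) locates the cause of all these failures. If the estimate $y_k$ is replaced in $W_k$, and only there, by any bounded sequence, then (15) forces $g=0$ at every regular limit. Every schedule is valid for that modified method. Thus the large term $\rho_kA_k^TA_k$ does no harm to validity, and the false limits come from the curvature term $\rho_kc_k\cdot\nabla^2c(x_k)$.

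## References

[1] Attouch, H., R. Cominetti. 1996. A dynamical approach to convex minimization coupling approximation with the steepest descent method. *J. Differential Equations* **128** 519–540.

[2] Birgin, E. G., J. M. Martínez. 2026. Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: Constraint-preserving swaps and B-stationarity. arXiv:2611.08404.

[3] Byrd, R. H., M. Marazzi, J. Nocedal. 2004. On the convergence of Newton iterations to non-stationary points. *Math. Programming* **99** 127–148.

[4] Dunford, N., J. T. Schwartz. 1958. *Linear Operators, Part I*. Interscience, New York.

[5] Gould, N. I. M. 1989. On the convergence of a sequential penalty function method for constrained minimization. *SIAM J. Numer. Anal.* **26** 107–128.

[6] Goyens, F., G. N. Grapiglia. 2026. Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints. arXiv:2601.02134.

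[7] Jarre, F., Ph. L. Toint. 2016. Simple examples for the failure of Newton's method with line search for strictly convex minimization. *Math. Programming* **158** 23–34.

[8] Leyffer, S. 2003. Penalty interior-point method fails to converge. arXiv:math/0310357.

[9] Levy, A. B. 2005. Convergence of successive approximation methods with parameter target sets. *Math. Oper. Res.* **30**(3) 765–784.

[10] Mascarenhas, W. F. 2008. Newton's iterates can converge to non-stationary points. *Math. Programming* **112** 327–334.

[11] Nocedal, J., S. J. Wright. 1999. *Numerical Optimization*. Springer-Verlag, New York.

[12] Tapia, R. A. 1977. Diagonalized multiplier methods and quasi-Newton methods for constrained optimization. *J. Optim. Theory Appl.* **22** 135–194.

[13] Wächter, A., L. T. Biegler. 2000. Failure of global convergence for a class of interior point methods for nonlinear programming. *Math. Programming* **88** 565–574.

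[14] Wright, M. H. 1995. Why a pure primal Newton barrier step may be infeasible. *SIAM J. Optim.* **5** 1–12.
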